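# A Sharp Barrier for Greedy Column Selection from Random Subspaces, with Consequences for CUR Decomposition and the Nyström Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral gap error bounds for the CUR decomposition and the Nyström method are governed by the norm $\kappa_2$ of the pseudoinverse of $k+s$ columns selected from a $k\times n$ matrix with orthonormal rows. Greedy selection guarantees $\kappa_2=O(\sqrt{kn}/s)$, while a long-standing conjecture predicts $\kappa_2\le\sqrt n$ with no oversampling. We show that greedy selection cannot close this gap.

Take a uniformly random row space, with $k$ large, $s\le k$ and $20k\le n\le e^k$. The best subset has $\kappa_2$ of order $\sqrt{kn}/(s+\sqrt{k\ln(n/k)})$, but the best greedy rule achieves only order $\sqrt{kn}/(s+\ln n)$. A greedy rule may score each candidate by any randomized function of that candidate and the columns already inspected, and it may discard earlier choices. The lower bound holds for all these $n$ when the rule works on a Gaussian basis. For rules that work on the orthonormal basis, it requires $n\ge8k^4$ and at most $n/(4k^3)$ inspected columns.

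We also determine the gain from reconsidering $T$ columns, prove a similar obstruction for low-degree algorithms with smooth randomized rounding, and derive matching CUR error bounds for random matrices with a large spectral gap.

## 1 Introduction

The CUR decomposition and the Nyström method replace a large matrix by a product built from a few of its own columns and rows. The factors inherit the sparsity and meaning of the data, which has made these methods standard in data analysis and kernel learning [13, 19]. In practice the number of columns is only slightly larger than the target rank.

Anderson, Du, Mahoney, Melgaard, Wu and Gu [1] analyzed this regime through spectral gap error bounds. Let the rows of $\mathbf V\in\mathbb R^{k\times n}$ be the leading right singular vectors of the input, and let $S$ index $\ell=k+s$ columns. Their bounds multiply the singular value $\sigma_{k+1}$ by a factor that is essentially $\kappa_2(S)=\|\mathbf V_S^\dagger\|_2$, together with its counterpart for rows. They control it with the greedy Unweighted Column Selection (UCS) algorithm [2], which gives

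$$\kappa_2(S)=O\big(\sqrt{kn}/s\big),\qquad 1\le s\le k. \tag{1}$$

Without oversampling, maximum-volume selection and strong rank-revealing factorizations give $O(\sqrt{kn})$ [9, 14, 15]. To our knowledge, no general guarantee with constant oversampling has smaller order. Yet Goreinov, Tyrtyshnikov and Zamarashkin conjectured that some $k$ columns always achieve $\kappa_2\le\sqrt n$ [14], and this is now known for $k=2$ [22]. The extra factor $\sqrt k$ could come from the analysis, from the particular algorithms, or from the problem itself.

We show that for random subspaces it comes from greedy computation as a whole. Under the assumptions of Sections 2.2 and 2.3, the following orders are exact.

| Selection method | Order of $\kappa_2$ |
|---|---|
| Best greedy rule | $\sqrt{kn}\,/\,(s+\ln n)$ |
| Best greedy rule with $T\le k$ recalled columns | $\sqrt{kn}\,/\,(s+\ln n+\sqrt{T\ln(n/T)})$ |
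| Best subset | $\sqrt{kn}\,/\,(s+\sqrt{k\ln(n/k)})$ |

With constant oversampling and $n$ polynomial in $k$, every such greedy rule therefore misses the best subset by a factor $\sqrt k$, up to logarithms. No complexity assumption is used, and scores may take unlimited time to compute. When $n\ge8k^4$, the result covers UCS, pivoted QR and the usual adaptive sampling schemes. We prove a similar obstruction for low-degree algorithms. We do not rule out arbitrary polynomial-time algorithms, and we do not settle the conjecture.

The earlier obstructions we know concern particular algorithms, such as pivoted QR on matrices with orthonormal rows [7], or the regime of proportional sizes, as in restricted invertibility [21]. The *worst* square submatrix of a Gaussian matrix is studied in [23]. Our greedy model adapts the priority algorithms of [5]. Our low-degree argument follows the resampling approach of [12, 20], and related barriers for matrix discrepancy appear in [17]. Our main estimate uses the potential of [4], which was applied to random vectors in [24]. We run it in the opposite direction, to prove that small singular values must appear.

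## 2 Preliminaries

This section fixes the input model and the classes of algorithms, and lists the standard facts we use.

### 2.1 The CUR Decomposition and Notation

A CUR approximation of $\mathbf A$ is a product $\mathbf{CUR}$, where $\mathbf C=\mathbf A_S$ consists of the columns indexed by $S$ and $\mathbf R$ consists of rows of $\mathbf A$. The best rank-$k$ approximation is $\mathbf A_k$. For $\mathbf V\in\mathbb R^{k\times n}$ with orthonormal rows, put

$$\kappa_2(S)=\sigma_k(\mathbf V_S)^{-1},\qquad \kappa_F(S)=\Big(\sum_{i\le k}\sigma_i(\mathbf V_S)^{-2}\Big)^{1/2}.$$

In the notation of [1], with gap index $p=k$, we have $\|\mathbf\Omega_2\mathbf\Omega_1^\dagger\|_2^2=\kappa_2(S)^2-1$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. A Gaussian vector or matrix has independent standard normal entries.

### 2.2 The Random Model

Throughout, $k$ exceeds an absolute constant, and

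$$20k\le n\le e^k,\qquad 0\le s\le k,\qquad \ell=k+s.$$

Let $\mathbf G=[g_1,\dots,g_n]\in\mathbb R^{k\times n}$ be Gaussian, and let $\mathbf V=(\mathbf{GG}^T)^{-1/2}\mathbf G$ have columns $v_i$. Then $\mathbf V$ is uniformly distributed among matrices with orthonormal rows, and it is independent of $\mathbf{GG}^T$.

### 2.3 Greedy Column Selection

A *greedy rule* is any instance of Algorithm 1. Its *history* consists of an independent random seed and the inspected columns, with their indices, in order of inspection.

**Algorithm 1** Greedy rule

1. Set $S_0=\emptyset$.
2. For $t=1,2,\dots$, until a stopping time determined by the history:
   - Give each uninspected index $i$ a score, which is any measurable function of $i$, $g_i$ and the history.
   - Inspect the column of highest score, breaking ties by index.
   - Using the history, choose a working set $S_t$ of at most $\ell$ inspected indices.

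An index is *retained* if it is inspected and belongs to every working set from then on. For any set $S$, we call the elements that are not retained *recalled*, and we write $T(S)$ for their number.

The output of a forward selection method has $T(S)=0$. So does the output of an exchange method that never readmits a discarded column. Following either by $T$ arbitrary exchanges, chosen with full knowledge of $\mathbf G$, gives $T(S)\le T$.

Algorithm 1 as written is a *plain* rule. A *whitened* rule also has $\mathbf{GG}^T$ in its history, so it can work with the $v_i$. A rule is **admissible** if either

- it is plain, or
- it is whitened, $n\ge8k^4$, and it inspects at most $n/(4k^3)$ columns.

For $n\ge8k^4$, admissible rules include UCS, pivoted QR on $\mathbf V$, leverage score sampling and adaptive randomized pivoting [8]. To sample in proportion to weights, divide each weight by an independent exponential variable and use the result as the score. Conversely, a plain rule can be run on $\mathbf V$ alone by drawing an independent copy of $\mathbf{GG}^T$.

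### 2.4 Low-Degree Column Selection

A function $f(\mathbf G)\in\mathbb R^n$ has *coordinate degree* at most $D$ if it is a sum of square-integrable functions that each depend on at most $D$ columns. This includes all polynomials of degree at most $D$.

We *round* $f$ by including each index $i$ independently with probability $\psi(f_i)$. Here $\psi(x)=\sin^2(\pi x/2)$ on $[0,1]$, with $\psi=0$ to the left and $\psi=1$ to the right. An indicator vector is rounded to its own support.

### 2.5 Gaussian Estimates

**(G1)** [18, Lemma 1]. Let $g$ be Gaussian, $0\preceq M\preceq I$, $\operatorname{tr}M\le E$ and $0<\eta\le1$. Each of the events $\pm(g^TMg-\operatorname{tr}M)>\eta E$ has probability at most $e^{-\eta^2E/8}$.

**(G2)** [6, 10]. For an $a\times b$ Gaussian matrix with $a\le b$, each of the bounds $\sigma_1\le\sqrt b+\sqrt a+x$ and $\sigma_a\ge\sqrt b-\sqrt a-x$ fails with probability at most $e^{-x^2/2}$. If $F$ is $L$-Lipschitz in the Frobenius norm, then $\mathbb Ee^F\le e^{\mathbb EF+L^2/2}$.

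**(G3)** [16, Section 10]. If $X$ is $a\times(a+p)$ Gaussian and $p\ge2$, then $\mathbb E\|X^\dagger\|_F^2=a/(p-1)$ and $\mathbb E\|X^\dagger\|_2\le e\sqrt{a+p}/p$. For fixed $B,B'$ and Gaussian $X$,

$$\mathbb E\|BXB'\|_F^2=\|B\|_F^2\|B'\|_F^2,\qquad \mathbb E\|BXB'\|_2\le\|B\|_2\|B'\|_F+\|B\|_F\|B'\|_2 .$$

**(G4)** The Gram matrix $W$ of $j\le d$ independent Gaussian vectors in $\mathbb R^d$ has the Wishart density

$$w_{j,d}(W)\propto(\det W)^{(d-j-1)/2}e^{-\operatorname{tr}W/2}\,\mathbf 1[W\succ0].$$

Each diagonal entry of $W^{-1}$ is distributed as $1/\chi^2_{d-j+1}$.

Let $\mathcal R$ be the event that $\|g_i\|^2\le9k$ for all $i$ and that all singular values of $\mathbf G$ lie in $[\sqrt n/2,2\sqrt n]$. By (G2), $\mathbb P(\mathcal R)\ge1-3e^{-k/2}$. On $\mathcal R$,

$$\sigma_i(\mathbf V_S)\asymp\sigma_i(\mathbf G_S)/\sqrt n\quad\text{for all }i\text{ and }S. \tag{2}$$

## 3 Theoretical Results

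We state the results here and prove them in Section 4.

### 3.1 The Greedy Barrier

For $0\le T\le\ell$, define the *effective oversampling*

$$\rho(T)=s+\ln n+\sqrt{T\ln(n/T)},$$

where the last term is zero at $T=0$. It is increasing in $T$ and at most $4k$.

**Lower Bound.** The first theorem holds for all subsets at once.

**Theorem 1.** *Fix an admissible rule. With probability at least $1-1/k$, the following holds for every set $S$ of $\ell$ indices, with $\rho=\rho(T(S))$. The matrix $\mathbf V_S$ has $\gtrsim\rho$ singular values that are $\lesssim\rho/\sqrt{kn}$. In particular,*

$$\kappa_2(S)\gtrsim\frac{\sqrt{kn}}{\rho},\qquad \kappa_F(S)\gtrsim\sqrt{\frac{kn}{\rho}} .$$

**Upper Bound.** Each of the three terms in $\rho$ can be attained.

**Theorem 2.** *For each $0\le T\le k$ there is a plain rule that inspects $\ell$ columns and has the following property. With probability at least $0.9$, some set $S$ of $\ell$ indices with $T(S)\le T$ satisfies*

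$$\kappa_2(S)\lesssim\frac{\sqrt{kn}}{\rho(T)},\qquad \kappa_F(S)\lesssim\sqrt{\frac{kn}{\rho(T)}} .$$

Every $\ell$-subset has $T(S)\le2k$, and $\ln n\le2\sqrt{k\ln(n/k)}$. The two theorems therefore determine the optimum as well.

**Corollary 3.** *Let $\rho_*=s+\sqrt{k\ln(n/k)}$. With probability at least $0.8$,*

$$\min_{|S|=\ell}\kappa_2(S)\asymp\sqrt{kn}/\rho_*,\qquad \min_{|S|=\ell}\kappa_F(S)\asymp\sqrt{kn/\rho_*}.$$

### Discussion

There are two thresholds. Below $s\asymp\ln n$, oversampling does not improve the order achieved by the best admissible rule. Above $s\asymp\sqrt{k\ln(n/k)}$, the guarantee (1) has the best order available to any method. Between the two, (1) is optimal among admissible rules although better subsets exist. The same statements apply to the Frobenius guarantee $\kappa_F^2=O(kn/(s+1))$ of [3].

The results also give worst-case statements. Fix a deterministic forward selection rule of the form in Algorithm 1 that works on $\mathbf V$, and take $n=8k^4$ and $s=0$. On some input the rule returns $\kappa_2\gtrsim\sqrt{kn}/\ln k$, while another subset has $\kappa_2\lesssim\sqrt{n/\ln k}$. Hence no choice of score function attains the bound conjectured in [14].

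### 3.2 Bounds for Low-Degree Algorithms

**Theorem 4.** *Let $f$ have coordinate degree at most $D\ge1$, with $\mathbb E\|f\|^2\le\Gamma k$ and $\Gamma\ge1$. Let $0<\delta<1$ and $\rho=s+\Gamma D\delta^{-1}\ln n$. There is an absolute $c>0$ such that the following holds with probability at least $1-\delta-1/k$ over $\mathbf G$. The rounding of $f(\mathbf G)$ has probability at most $e^{-\rho}$ of returning a set with $k\le|S|\le k+s$ and*

$$\kappa_2(S)<c\sqrt{kn}/\rho\quad\text{or}\quad\kappa_F(S)<c\sqrt{kn/\rho}.$$

Suppose $s$ and $\Gamma$ are constant and $n$ is polynomial in $k$. Then polylogarithmic degree gains only a polylogarithmic factor over $\sqrt{kn}$. Reaching $\kappa_2=O(\sqrt n)$ with constant probability requires degree $\Omega(\sqrt k/\ln k)$.

### 3.3 Spectral Gap Error Bounds

The barrier applies to the approximation error itself. Consider the positive definite matrix

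$$\mathbf A=\mathbf V^T\mathbf V+\tau(\mathbf I-\mathbf V^T\mathbf V),\qquad 0<\tau\le(kn)^{-1/2}.$$

It has $\sigma_k=1$ and $\sigma_{k+1}=\tau$.

**Theorem 5.** *On the event of Theorem 1, for every $\ell$-subset $S$, with $\mathbf C=\mathbf A_S$ and $\rho=\rho(T(S))$, and for all $\mathbf U$ and $\mathbf R$,*

$$\frac{\|\mathbf A-\mathbf{CUR}\|_2}{\|\mathbf A-\mathbf A_k\|_2}\gtrsim\frac{\sqrt{kn}}\rho,\qquad \frac{\|\mathbf A-\mathbf{CUR}\|_F}{\|\mathbf A-\mathbf A_k\|_F}\gtrsim\sqrt{\frac k\rho}.$$

*The sets of Theorem 2 satisfy the reverse inequalities, with $\rho=\rho(T)$, for the modified Nyström approximation $\mathbf R=\mathbf C^T$, $\mathbf U=\mathbf C^\dagger\mathbf A\mathbf R^\dagger$.*

The entries of $\mathbf A^T\mathbf A$ are $\tau^2\delta_{ij}+(1-\tau^2)v_i^Tv_j$. So pivoted QR and adaptive sampling, applied directly to $\mathbf A$, are whitened rules. Run for $\ell$ steps with $n\ge8k^4$, they are subject to these bounds.

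## 4 Proofs

Section 4.1 shows that a matrix can avoid small singular values only if, for some $m$, its last $O(m)$ columns are very atypical given the earlier ones. The cost in log-probability is much larger than $m\ln n$. Sections 4.2 and 4.3 show that our algorithms cannot pay this cost. Section 4.4 gives the matching constructions.

### 4.1 Small Singular Values Are Hard to Avoid

Given an integer $r$, a *scale* is a number $m\in\{r,2r,4r,\dots\}$ with $m\le k/4$. Put

$$a_m=rm\,(m/r)^{1/5}.$$

**Proposition 6.** *There are absolute constants $r_0,\gamma>0$ with the following property. Let $r\ge r_0$ and $s\le r/1000$. For each scale $m$ there is a set $\mathcal B_m$ of $k\times(k+s)$ matrices such that:*

1. *If the first $k-2m$ columns of $X$ are fixed arbitrarily and the others are independent Gaussians, then $\mathbb P(X\in\mathcal B_m)\le e^{-\gamma a_m}$.*
2. *If $X$ lies in no $\mathcal B_m$ and its columns have squared norm at most $9k$, then $X$ has $\gtrsim\bar r$ singular values that are $\lesssim\bar r/\sqrt k$, where $\bar r=\min(r,k)$.*

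Let $W_\mu$ be the Gram matrix of the first $k-\mu$ columns of $X$, and put

$$Y_\mu(z)=\operatorname{tr}(W_\mu+zI)^{-1},\qquad z>0.$$

This potential increases when $z$ decreases and, by interlacing, when $\mu$ decreases. We first show that it almost doubles when $\mu$ is halved.

**Lemma 7.** *Let $m\le k/4$, $1/m\le\eta\le1/10$, and $y,z>0$ with $zy=\eta m$. Fix the first $k-2m$ columns with $Y_{2m}(z)\ge y$, and let the next $m$ be independent Gaussians. Then $Y_m(z/2)\ge2e^{-5\eta}y$, except with probability at most $4^me^{-\eta^4m^2/16}$.*

*Proof.* Put $\zeta_\mu=z\mu/(2m)$. The sequence $Y_\mu(\zeta_\mu)$ is nondecreasing as $\mu$ runs from $2m$ down to $m$. If it ever exceeds $2y$, we are done.

Consider a step from $\mu$ to $\mu-1$ at which $Y:=Y_\mu(\zeta)$ lies in $[y,2y]$, where $\zeta=\zeta_\mu$. Let $X_0$ contain the first $k-\mu$ columns and let $g$ be the next one. Set

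$$P=\zeta(X_0X_0^T+\zeta I)^{-1},\qquad U=\zeta\operatorname{tr}(W_\mu+\zeta I)^{-2}.$$

Then $0\prec P\preceq I$, and

$$\operatorname{tr}P=\mu+\zeta Y,\qquad \operatorname{tr}(P-P^2)=\zeta(Y-U),\qquad \eta m/2\le\zeta Y\le2\eta m.$$

By the Sherman–Morrison formula, adding $g$ lowers $\operatorname{tr}P$ by $g^TP^2g/(\zeta+g^TPg)$. Hence

$$\zeta\,\big(Y_{\mu-1}(\zeta)-Y\big)=\frac{\zeta+g^T(P-P^2)g}{\zeta+g^TPg}\ge\frac{g^T(P-P^2)g}{g^TPg}. \tag{3}$$

Call the step *bad* if $g^T(P-P^2)g<\zeta(Y-U)-\eta\zeta Y$ or $g^TPg>(1+\eta)\operatorname{tr}P$. By (G1), this has conditional probability at most $2e^{-\eta^3m/16}$.

If the step is not bad, then $g^TPg\le(1+\eta)(1+2\eta)\mu$, and (3) gives

$$Y_{\mu-1}(\zeta)\ge Y+\frac{(1-4\eta)Y-U}{\mu}.$$

Convexity in $\zeta$, followed by interlacing, gives

$$Y_{\mu-1}(\zeta_{\mu-1})-Y_{\mu-1}(\zeta)\ge\frac\zeta\mu\operatorname{tr}(W_{\mu-1}+\zeta I)^{-2}\ge\frac U\mu.$$

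So the step multiplies the sequence by at least $1+(1-4\eta)/\mu\ge(1+1/\mu)^{1-4\eta}$.

A union bound over sets of $\lceil\eta m\rceil$ steps shows that fewer than $\eta m$ steps are bad, except with the stated probability. We have $\prod_{\mu=m+1}^{2m}(1+1/\mu)\ge2e^{-\eta}$, and omitting the bad steps loses a factor at most $e^{\eta}$. The total growth is therefore at least $(2e^{-2\eta})^{1-4\eta}\ge2e^{-5\eta}$. ∎

The next lemma converts a large potential into small singular values.

**Lemma 8.** *Let $r\le k/4$ be sufficiently large and $s\le r/1000$. Fix the first $k-r$ columns with $Y_r(z)\ge y$, where $zy\ge r/20$. Let the other $r+s$ columns be independent Gaussians. Except with probability $e^{-\Omega(r^2)}$, the matrix $XX^T$ has at least $r/250$ eigenvalues that are at most $4\cdot10^5\,r/y$.*

*Proof.* Rotate $\mathbb R^k$ so that the fixed columns contribute $\operatorname{diag}(\Lambda,0_r)$ to $XX^T$, where $\Lambda$ has the eigenvalues of $W_r$. Split the random columns accordingly into independent Gaussian blocks $H_1$ and $H_2$, with $k-r$ and $r$ rows.

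Let $\Delta$ be the multiple of $(\Lambda+zI)^{-1}$ with trace $y$. Then $z\Delta\preceq I$ and $\Lambda\preceq\Delta^{-1}$. Replacing $\Lambda$ by $\Delta^{-1}$ can only increase $XX^T$. After this replacement, the Schur complement on the last $r$ coordinates is

$$\Sigma=H_2(I+M)^{-1}H_2^T,\qquad M=H_1^T\Delta H_1.$$

The $i$-th smallest eigenvalue of a positive semidefinite matrix is at most that of its Schur complement. It therefore suffices to study $\Sigma$.

*Large eigenvalues of $M$.* Let $b=\lfloor r/40\rfloor$, and let $u_1,\dots,u_b$ be the first columns of $\Delta^{1/2}H_1$. Given $u_1,\dots,u_{i-1}$, the squared distance of $u_i$ from their span is a Gaussian quadratic form. Its matrix has norm at most $1/z$ and trace between $y-b/z\ge y/2$ and $y$.

Call $u_i$ *good* if this squared distance is at least $y/4$ and $\|u_i\|^2\le2y$. By (G1), each $u_i$ is good with conditional probability $1-e^{-\Omega(r)}$. Hence, except with probability $e^{-\Omega(r^2)}$, there are $b'\ge b/2$ good vectors.

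Their Gram matrix has determinant at least $(y/4)^{b'}$ and trace at most $2yb'$. If $q>b'/2$ of its eigenvalues were below $y/100$, the arithmetic–geometric mean inequality would bound its determinant by

$$(y/100)^q\,(2y)^{b'-q}e^q\le y^{b'}(2e/100)^q<(y/4)^{b'},$$

a contradiction. By interlacing, $M$ has an invariant subspace $F$ of dimension at least $b/4$ on which $M\succeq(y/100)I$.

*Small eigenvalues of $\Sigma$.* The space $\{x\in\mathbb R^r:H_2^Tx\in F\}$ has dimension at least $b/4-s$. On it, $x^T\Sigma x\le100\|H_2^Tx\|^2/y$.

By (G1), $\|H_2\|_F^2\le4r^2$ except with probability $e^{-r^2/4}$. Then $\|H_2^Tx\|^2\le4000r\|x\|^2$ on a subspace of codimension at most $r/1000$. The two subspaces meet in dimension at least $b/4-r/500\ge r/250$, which proves the lemma. ∎

*Proof of Proposition 6.* If $r>k/4$, there are no scales. In that case $\|X\|_F^2\le18k^2$, so half of the singular values are at most $6\sqrt k$, and we are done.

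Otherwise let $m_*>k/8$ be the largest scale. Put $y_{2m_*}=1/20$, and for each scale define

$$\eta_m=\tfrac1{10}(r/m)^{1/5},\qquad y_m=2e^{-5\eta_m}y_{2m},\qquad z_m=\eta_mm/y_{2m}.$$

Let $\mathcal B_m$ consist of the matrices with $Y_{2m}(z_m)\ge y_{2m}$ and $Y_m(z_m/2)<y_m$. Add to $\mathcal B_r$ the matrices with $Y_r(z_r/2)\ge y_r$ that violate the conclusion of Lemma 8 for $y=y_r$.

We have $\eta_m^4m^2=10^{-4}a_m$ and $a_m\ge rm$. Also $(z_r/2)y_r=e^{-1/2}r/10\ge r/20$. Lemmas 7 and 8 therefore give the first assertion when $r_0$ is large.

For the second, note that $W_{2m_*}$ has order at least $k/2$ and diagonal entries at most $9k$, and that $z_{m_*}\le k$. Jensen's inequality gives $Y_{2m_*}(z_{m_*})\ge1/20$. For $m>r$,

$$z_{m/2}/z_m=2^{1/5}e^{5\eta_m}/4\le1/2.$$

So the conclusion at one scale implies the hypothesis at the next, and we reach $Y_r(z_r/2)\ge y_r$. Since $\sum_m\eta_m<0.78$, we have $y_r\ge k/(4000r)$. The conclusion of Lemma 8 finishes the proof. ∎

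### 4.2 Proof of Theorem 1

Fix $T\in\{0,\dots,\ell\}$. Put $\rho=\rho(T)$ and $r=\lceil K\rho\rceil$, where $K$ is a large absolute constant. Then $\min(r,k)\asymp\rho$.

List the elements of every set in order of inspection, followed by the uninspected elements in index order. By Proposition 6 and (2), it suffices to bound the probability of the following *failure*: $\mathcal R$ holds, and $\mathbf G_S\in\mathcal B_m$ for some scale $m$ and some $S$ with $T(S)=T$.

**Describing a failure.** Let $J$ list the first $k-2m$ elements of $S$, and let $I$ list the other $2m+s\le3m$. Let $t$ be the last step at which an element of $J$ is inspected, with $t=0$ if there is none. No element of $I$ is inspected by step $t$.

Every retained element of $J$ lies in $S_t$. Hence $J^+=J\setminus S_t$ and $J^-=S_t\setminus J$ satisfy

$$|J^+|\le T,\qquad |J^-|\le\ell-(k-2m-T)\le3m+T.$$

The list $J$ can be reconstructed from $J^+$, $J^-$ and the first $t$ steps of the run. For each $m$, the number of *descriptions* $(I,t,J^+,J^-)$ is at most

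$$n^{3m}(n+1)^{3m+1}(en/T)^{2T}\le n^{8m}(n/T)^{3T}\le e^{11m\rho}. \tag{4}$$

**Plain rules.** Fix a description, and consider the run in which the columns in $I$ are never allowed to compete. This run is independent of $\mathbf G_I$. If the description comes from a failure, the modified run agrees with the true one through step $t$, so it reconstructs the same $J$.

Condition on the seed and on all columns outside $I$. The reconstructed list is then fixed, and we may ignore it unless it has $k-2m$ elements and avoids $I$. By Proposition 6, $[\mathbf G_J,\mathbf G_I]\in\mathcal B_m$ with probability at most $e^{-\gamma rm}$.

**Whitened rules.** Now $\mathbf{GG}^T$ carries information about $\mathbf G_I$. We mask this information with columns that the rule never inspects.

Let $H$ be an independent, uniformly random set of $h=k^3$ indices. Given a failure and a witness $S$, the set $H$ avoids $S$ and all inspected indices with probability at least

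$$1-\frac hn\Big(\frac n{4k^3}+2k\Big)\ge\frac12 .$$

By (G2), $\|\mathbf G_H\|_2\le\sqrt h+2\sqrt k$ except with probability $e^{-k/2}$. At the cost of a factor $2$ and an additive $2e^{-k/2}$, we may count only failures for which $H$ has both properties.

Fix $H$ and a description that avoids it. Forbid the columns in $I\cup H$ to compete, but give the rule the true $\mathbf{GG}^T$. This run again reconstructs $J$. It depends on the columns in $I\cup H$ only through

$$Z=\mathbf G_H\mathbf G_H^T+Q,\qquad Q=\mathbf G_I\mathbf G_I^T.$$

Given $\mathbf G_I$, the density of $Z$ is $w(Z-Q)$, where $w=w_{k,h}$. On the events under consideration, $\operatorname{tr}Q\le9k|I|\le9k^2$ and $\|Z\|_2\le k^3+14k^2$. Concavity of $\ln\det$ gives

$$\ln\det Z-\ln\det(Z-Q)\ge\operatorname{tr}(Z^{-1}Q)\ge\operatorname{tr}Q/\|Z\|_2.$$

Therefore

$$\ln\frac{w(Z-Q)}{w(Z)}\le\frac{\operatorname{tr}Q}2\Big(1-\frac{h-k-1}{\|Z\|_2}\Big)\le\frac{9k|I|}2\cdot\frac{15}k\le210m.$$

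If $Z$ had density $w$ and were independent of $\mathbf G_I$, the argument for plain rules would apply unchanged. So each description contributes at most $e^{210m-\gamma rm}$.

**Summation.** In either case, take $K$ large and use (4). The union bound over descriptions, scales and $T$ is at most

$$\sum_T\sum_me^{-m\rho(T)}\le2(2k+1)e^{-\ln^2n}.$$

After including the factor $2$ and the exceptional events, the total is less than $1/k$. ∎

### 4.3 Proof of Theorem 4

Put $r=\lceil K\rho\rceil$ with $K$ large, and use Proposition 6 for each size $|S|\in[k,k+s]$. Let $\nu$ be the law of the rounded set given $\mathbf G$.

Give the columns independent uniform labels in $[0,1]$, and list every set by decreasing label. At scale $m$, call a column *fresh* if its label is at most $\varepsilon_m=\min(1,6m/k)$. Obtain $\mathbf G^{(m)}$ by replacing the fresh columns with independent copies.

**Stability.** In the orthogonal (Efron–Stein) decomposition of $f$, a component involving $j\le D$ columns has correlation $(1-\varepsilon_m)^j$ under this resampling. Thus

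$$\mathbb E\|f(\mathbf G)-f(\mathbf G^{(m)})\|^2\le2D\varepsilon_m\Gamma k\le12\Gamma Dm.$$

We have $\sum_m(r/m)^{1/5}<8$. By Markov's inequality, the following event $\mathcal E$ has probability at least $1-\delta/2$: for all scales,

$$\|f(\mathbf G)-f(\mathbf G^{(m)})\|^2\le\frac{200\Gamma D}{\delta}\cdot\frac{a_m}r\le\frac{200a_m}{K\ln n}.$$

**Likelihood ratios.** Let $\nu_m$ be the product law with inclusion probabilities $(1-1/n)\psi(f_i(\mathbf G^{(m)}))+1/(2n)$. Write $p_i(b)$ and $p_i'(b)$, for $b\in\{0,1\}$, for the marginals of $\nu$ and $\nu_m$. The curve $(\sqrt\psi,\sqrt{1-\psi})$ is $(\pi/2)$-Lipschitz, so

$$\mathsf H:=\sum_{i,b}\Big(\sqrt{p_i(b)}-\sqrt{p_i'(b)}\Big)^2\le5\|f(\mathbf G)-f(\mathbf G^{(m)})\|^2+2.$$

For $\theta=1/\ln(2n)$ and $0\le x\le2n$,

$$x^{1+\theta}-1-(1+\theta)(x-1)\le11(\sqrt x-1)^2.$$

Indeed, the left side is at most $(x-1)^2$ when $x\le4$, and at most $ex$ when $x\ge4$. Apply this with $x=p_i(b)/p_i'(b)$, average with weights $p_i'(b)$, and multiply over $i$. This gives $\mathbb E_\nu(\nu/\nu_m)^\theta\le e^{11\mathsf H}$. On $\mathcal E$, for large $K$, it follows that

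$$\nu\{S:\nu(S)>e^{\gamma a_m/2}\nu_m(S)\}\le e^{11\mathsf H-\theta\gamma a_m/2}\le e^{-m}. \tag{5}$$

**The exceptional sets.** The labels are independent of $\mathbf G$ and of the rounded set. By the Chernoff bound, a set with $|S|\ge k$ has fewer than $3m$ fresh columns with probability at most $e^{-3m/4}$.

Now condition on the labels and on $\mathbf G^{(m)}$. This fixes $\nu_m$ and leaves the fresh columns of $\mathbf G$ Gaussian. Every $S$ of permitted size with at least $3m$ fresh columns has $\mathbb P(\mathbf G_S\in\mathcal B_m)\le e^{-\gamma a_m}$. Combining these facts with (5),

$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\nu\{S:\mathbf G_S\in\textstyle\bigcup_m\mathcal B_m\}\big]\le\sum_m\big(e^{-3m/4}+e^{-m}+e^{-\gamma a_m/2}\big)\le e^{-2\rho}.$$

By Markov's inequality, this $\nu$-measure exceeds $e^{-\rho}$ with probability at most $\delta/2+e^{-\rho}\le\delta$. Proposition 6 and (2) complete the proof. ∎

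### 4.4 Proof of Theorem 2

We first show that very well-conditioned square submatrices exist. The proof is a second moment argument, weighted by a shifted Wishart density. Such shifts are classical in the study of the smallest eigenvalue [11].

**Lemma 9.** *There are absolute constants $c_1\in(0,1/4)$ and $d_0$ with the following property. Let $d\ge d_0$, let $16\le b\le e^d$ be an integer, and put $t=c_1\ln b$. With probability at least $0.95$, a $d\times bd$ Gaussian matrix has $d$ columns whose Gram matrix satisfies $W\succ tI$ and $\operatorname{tr}W^{-1}\le400\sqrt{d/t}$.*

*Proof.* We choose $c_1$ small and then $d_0$ large. For a set $J$ of $j\le d$ columns with Gram matrix $W_J$, define

$$L_J=w_{j,d}(W_J-tI)/w_{j,d}(W_J),\qquad L_\emptyset=1.$$

Reweighting by $L_J$ gives $W_J$ the law of $W+tI$ with $W$ Wishart.

This shift commutes with taking principal submatrices. Together with rotation invariance, this shows that for $J\subset S$, the conditional expectation of $L_S$ given the columns in $J$ is $L_J$. Consequently

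$$\mathbb E[L_SL_{S'}]=\mathbb E[L_{S\cap S'}^2].$$

*Step 1: overlaps.* Let $1\le j=|J|\le d/2$ and $a=(d-j-1)/2$. Changing variables gives

$$\mathbb EL_J^2=\mathbb E\big[e^{tj/2}\det(I+tW^{-1})^{-a}\big]\le\mathbb Ee^F,$$

where

$$F=\frac{tj}2-a\sum_{i\le j}\ln\Big(1+\frac t{\max(\sigma_i^2,\,d/100)}\Big)$$

and the $\sigma_i$ are the singular values of a $d\times j$ Gaussian matrix with Gram matrix $W$.

Each logarithm is $O(t/d^{3/2})$-Lipschitz in $\sigma_i$. The vector of singular values is $1$-Lipschitz in the Frobenius norm. So $F$ is $O(t\sqrt{j/d})$-Lipschitz.

By (G4), $a\,\mathbb E\operatorname{tr}W^{-1}=j/2$. Using $\ln(1+x)\ge x-x^2/2$, we obtain

$$\mathbb EF\le O(t^2j/d)+at\,\mathbb E\big[\operatorname{tr}W^{-1}\,\mathbf 1[\sigma_j^2<d/100]\big].$$

The event in the indicator has probability at most $e^{-d/60}$, by (G2). The $L^2$ norm of $\operatorname{tr}W^{-1}$ is at most $j/a$, by (G4). The last term is therefore at most $tje^{-d/120}\le t^2j/d$. Now (G2) gives

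$$\mathbb EL_J^2\le e^{xj},\qquad x=K_1t^2/d, \tag{6}$$

where $K_1$ is absolute and does not depend on $c_1$.

*Step 2: truncation.* For $|S|=d$, put

$$\tilde L_S=L_S\,\mathbf 1\big[L_S\le b^{d/20},\ \operatorname{tr}W_S^{-1}\le400\sqrt{d/t}\big].$$

We claim that $\mathbb E\tilde L_S\ge0.98$. Under the reweighted law, $W_S=W+tI$ and

$$\ln L_S=\tfrac12td+\tfrac12\ln\det(I+tW^{-1}).$$

Hadamard's inequality and (G4) give

$$\mathbb E\ln\det(I+tW^{-1})\le\frac d{\sqrt{2\pi}}\int_{\mathbb R}\ln(1+t/u^2)\,du=d\sqrt{2\pi t}.$$

For small $c_1$, Markov's inequality shows that $L_S\le b^{d/20}$ with probability at least $0.99$.

Next delete $q=\lceil\sqrt{dt}\rceil+1$ rows and columns of $W$. Interlacing and (G3) give

$$\mathbb E\operatorname{tr}(W+tI)^{-1}\le\frac qt+\frac d{q-1}\le4\sqrt{d/t}.$$

A second use of Markov's inequality proves the claim.

*Step 3: a family with small overlaps.* Divide the columns into $d$ groups of size $b$. Draw $N=\lceil b^{d/10}\rceil$ independent sets, each containing one uniformly chosen column from every group. The overlap $j$ of two sets is binomial with parameters $d$ and $1/b$.

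Some overlap exceeds $d/2$ with probability at most $N^22^db^{-d/2}<1/2$. Since $t\le d$, we have $x\le K_1t\le\frac12\ln b$ for small $c_1$. Hence

$$\mathbb Ee^{xj}\le\exp(dxe^x/b)\le\exp\big(K_1c_1^2b^{-1/2}\ln^2b\big)\le1+\tfrac1{400}.$$

We can therefore fix a family in which all overlaps are at most $d/2$ and the average of $e^{xj}$ over distinct pairs is at most $1+1/200$.

Let $Z$ be the average of $\tilde L_S$ over this family. By (6),

$$\mathbb EZ^2\le b^{d/20}/N+1+\tfrac1{200}\le1.01.$$

Thus $\mathbb P(Z>0)\ge0.98^2/1.01>0.95$. Any set with $\tilde L_S>0$ has the required properties. ∎

*Proof of Theorem 2.* Adding columns cannot increase $\kappa_2$ or $\kappa_F$. By (2), it suffices to find a submatrix $X$ of $\mathbf G$, with between $k$ and $\ell$ columns, such that

$$\|X^\dagger\|_2\lesssim\sqrt k/\varrho,\qquad\|X^\dagger\|_F\lesssim\sqrt{k/\varrho}, \tag{7}$$

where $\varrho$ is comparable to the largest term of $\rho(T)$.

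**A reduction.** Let $2\le m\le k$ and $\varrho\le m$. Keep the first $k-m$ columns, and rotate $\mathbb R^k$ so that they span the first $k-m$ coordinates. Choose $m$ more columns using only their last $m$ coordinates. This gives

$$X=\begin{pmatrix}B&H_1\\0&H_2\end{pmatrix},\qquad X^{-1}=\begin{pmatrix}B^{-1}&-B^{-1}H_1H_2^{-1}\\0&H_2^{-1}\end{pmatrix},$$

where $H_1$ is Gaussian and independent of $(B,H_2)$. Suppose that with probability at least $0.95$,

$$\|H_2^{-1}\|_2\lesssim\sqrt m/\varrho,\qquad\|H_2^{-1}\|_F\lesssim\sqrt{m/\varrho}. \tag{8}$$

By (G3) and Markov's inequality, $\|B^{-1}\|_2\lesssim\sqrt k/m$ and $\|B^{-1}\|_F\lesssim\sqrt{k/m}$ with probability at least $0.98$. Given these bounds and (8), a second use of (G3) gives, with conditional probability at least $0.98$,

$$\|B^{-1}H_1H_2^{-1}\|_2\lesssim\sqrt{\frac k{m\varrho}}+\frac{\sqrt k}\varrho,\qquad \|B^{-1}H_1H_2^{-1}\|_F\lesssim\sqrt{\frac k\varrho}.$$

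Since $\varrho\le m$, (7) holds with probability at least $0.91$.

**Case 1: the largest term is $s$.** Keep the first $\ell$ columns. Then (G3) and Markov's inequality give (7) with $\varrho=s$, with probability at least $0.91$.

**Case 2: the largest term is $\ln n$.** Take $m=\varrho=\lfloor(\ln n)/100\rfloor$. After keeping the first $k-m$ columns, divide the others into $m$ groups of size at least $n/(2m)$. From group $i$, select the column for which the $i$-th of its last $m$ coordinates is largest. Finish with any $s$ further columns. This is a plain rule with no recalls.

With probability $1-o(1)$, every diagonal entry of $H_2$ exceeds $\sqrt{\ln n}$. The off-diagonal entries are independent standard normals. Deleting the diagonal of a matrix at most doubles its norm, so by (G2) the off-diagonal part has norm at most $6\sqrt m$ with probability $1-o(1)$. Thus $\sigma_m(H_2)\ge4\sqrt m$, which gives (8).

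**Case 3: the largest term is $\sqrt{T\ln(n/T)}$.** Then $T\ge\ln n$. Let the rule keep the first $\ell$ columns, and take $m=T$.

Apply Lemma 9 to the last $m$ coordinates of the uninspected columns, with $d=T$ and $b=\lfloor(n-\ell)/T\rfloor$. Here $16\le b\le e^T$ and $\ln b\asymp\ln(n/T)$. The lemma gives (8) with

$$\varrho=\sqrt{Tt}\asymp\sqrt{T\ln(n/T)},\qquad\varrho\le m.$$

Exchange these $T$ columns for columns $k-T+1,\dots,k$.

In each case, intersecting with $\mathcal R$ leaves probability at least $0.9$. ∎

### 4.5 Proof of Theorem 5

The nonzero squared singular values of $\mathbf A-\mathbf{CC}^\dagger\mathbf A$ are the eigenvalues of the Schur complement of $\mathbf A^2$ with respect to $S$. The inverse of that Schur complement is

$$(\mathbf A^{-2})_{S^c,S^c}=\tau^{-2}\big(\mathbf I-(1-\tau^2)\mathbf V_{S^c}^T\mathbf V_{S^c}\big).$$

We have $\mathbf V_{S^c}\mathbf V_{S^c}^T=\mathbf I-\mathbf V_S\mathbf V_S^T$. So the squared singular values are $\tau^2$, with multiplicity $n-\ell-k$, together with

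$$\frac{\tau^2}{\tau^2+(1-\tau^2)\sigma_i(\mathbf V_S)^2},\qquad 1\le i\le k. \tag{9}$$

By Theorem 1 and $\tau^2\le1/(kn)$, there are $\gtrsim\rho$ numbers in (9) that are $\gtrsim\tau^2kn/\rho^2$. No approximation with columns in the range of $\mathbf C$ is better than $\mathbf{CC}^\dagger\mathbf A$, in either norm. Also $\|\mathbf A-\mathbf A_k\|_2=\tau$ and $\|\mathbf A-\mathbf A_k\|_F^2=\tau^2(n-k)$. The lower bounds follow.

Conversely, each number in (9) is at most $\tau^2/\sigma_i(\mathbf V_S)^2$. The projection error is therefore at most $\tau\kappa_2(S)$ in the spectral norm and $\tau\sqrt{n+\kappa_F(S)^2}$ in the Frobenius norm. By symmetry of $\mathbf A$, the modified Nyström error is at most twice the projection error. Theorem 2 and $\rho\le4k$ give the upper bounds. ∎

## 5 Conclusion

For random subspaces, we have determined up to constants the conditioning achieved by the best column subset, by the best admissible greedy rule, and by every intermediate budget of recalled columns. With constant oversampling and $n$ polynomial in $k$, the first two differ by a factor $\sqrt k$ up to logarithms. The same loss appears in the spectral norm error of CUR and modified Nyström approximations of random matrices with a large spectral gap.

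Three questions remain open. The condition $n\ge8k^4$ for whitened rules may be unnecessary. The dependence on the degree in Theorem 4 is not known to be sharp. Finally, our bounds leave room for backward elimination on the orthonormal basis and for exchange methods that readmit many columns, and we do not know whether either can cross the barrier efficiently.
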